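# Nearly Sharp Sampling Conditions for Orthogonal Matching Pursuit to Reconstruct a Given s-Sparse Polynomial in s Steps in Every Bounded Orthonormal System

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many random samples orthogonal matching pursuit (OMP) needs to find the support of a given $s$-sparse polynomial in exactly $s$ steps, when the polynomial is expanded in a real orthonormal system of $n$ functions bounded by $K$. Huang, Feng and Wang gave a guarantee of order $K^2s^2\ln n$. We attach two explicit numbers $\rho\le s$ and $Q\le 2s^2$ to the coefficient magnitudes. For a fixed failure probability, order $K^2(\min\{s^2,Q\ln^5(Ks)\}+\rho\ln n)$ samples suffice for every such system, support and sign pattern, even if the normalized noise has norm half the smallest nonzero magnitude. Conversely, if $K\ge6$ and $n\ge2s$, then for every coefficient vector a guarantee valid for all such systems requires order $K^2(Q+\rho\ln n)$ samples. In this sense, the exact order for the hardest coefficients is $K^2(s^2+s\ln n)$. For power-law magnitudes the term $s^2$ becomes $s^{3/2}$, up to the factor $\ln^5(Ks)$.

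**Keywords:** bounded orthonormal system; orthogonal matching pursuit; support recovery; coefficient decay; sample complexity

**MSC:** 41A10; 41A05; 94A20

## 1. Introduction

Many functions are well represented by a few terms of an orthogonal expansion, and one would like to identify these terms from few function values. We consider

$$g(x)=\sum_{j=1}^n c_j\phi_j(x),$$

where the real functions $\phi_j$ are orthonormal with respect to a probability measure and satisfy $|\phi_j|\le K$. The vector $c$ has an unknown support $S$ of size $s\ge2$. The data are values of $g$ at $m$ independent points drawn from the measure.

### 1.1. Compressed Sensing and Sparse Polynomials

For $m<n$ the interpolation equations are underdetermined, so finding $c$ is a compressed sensing problem. OMP repeatedly selects the basis function most correlated with the residual and refits by least squares. As in [1], we ask that its first $s$ selections be exactly the elements of $S$.

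This requirement matters. If OMP may take a constant multiple of $s$ steps and select wrong indices on the way, Zhang's theorem [2] and restricted isometry estimates such as [3] give reconstruction from nearly linearly many samples. Those results do not say that the selected indices are correct.

### 1.2. Recovery Guarantees for Sparse Signals

Tropp [4] proved recovery in $s$ steps when the mutual coherence is below $1/(2s-1)$, and Mo [5] proved it under the restricted isometry condition $\delta_{s+1}<1/\sqrt{s+1}$. Both lead to sample sizes at least quadratic in $s$. For a fixed signal and a Gaussian or Bernoulli matrix, Tropp and Gilbert [6] obtained order $s\ln n$. Wen, Zhang and Yu [7] gave signal-dependent refinements for Gaussian matrices. These arguments use independent columns, which sampling matrices generally lack.

Coefficient decay was exploited deterministically in [8,9], for random signs by Schnass [10], and for random supports by Ruetz and Schnass [11]. These conditions remain quadratic in $s$ when a fixed fraction of the nonzero coefficients have comparable size, as happens for every power law.

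### 1.3. Recovery Guarantees for Sparse Polynomials

Kunis and Rauhut [12] proved that order $s^2\ln n$ samples suffice for trigonometric polynomials. With order $s\ln n$ samples they could control only the first step, because later residuals depend on the sampling points. For bounded orthonormal systems, the main results of Huang, Feng and Wang [1, Theorems 2 and 4] give the condition

$$m>\tfrac83K^2(p+2)s^2\ln n\tag{1}$$

for failure probability $n^{-p}$. With noise of norm at most $\varepsilon$, they require the nonzero magnitudes to exceed a coherence-dependent threshold that is at least $2\varepsilon$.

### 1.4. Contributions

Firstly, for noiseless data and a fixed support, Theorem 1 replaces (1) by $m\ge K^2s(9s+15\ln(2n/\eta))$, where $\eta$ is the failure probability.

Secondly, Theorem 2, the main guarantee, adapts the sample size to a fixed coefficient vector. For constant $\eta$ and nonzero magnitudes at least $2\varepsilon$, order

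$$K^2\big(Q\ln^5(Ks)+\rho\ln n\big)$$

samples suffice, with $Q$ and $\rho$ as in Definition 1. Neither the support nor the signs are random. For a fixed power law, $Q$ has order $s^{3/2}$.

Finally, for $K\ge6$ and $n\ge2s$, Theorem 3 shows that this bound is optimal for **every** coefficient vector, up to the factor $\ln^5(Ks)$ in its first term. It also shows that the order in Theorem 1 is optimal. Optimality refers to guarantees valid for all systems bounded by $K$, as (1) is.

The closest method is that of Schnass [10], from whom we take the idea of restricting the possible intermediate supports and splitting the residual accordingly. Her supports are confined to a window across which the magnitudes fall by a constant factor. We use a window that can be much shorter, let OMP select outside it, and bound how often this happens.

Section 2 collects preliminaries. Section 3 proves the guarantees. Section 4 gives the lower bound and examples, and Section 5 concludes.

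## 2. Preparation

We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for Euclidean and spectral norms. Index sets as subscripts denote restrictions, and restricted vectors are extended by zero when needed. The letter $C$ denotes positive absolute constants that may change.

### 2.1. Uniformly Bounded Orthonormal Systems

For the sampling points $x_1,\dots,x_m$, put

$$A=m^{-1/2}(\phi_j(x_i))_{i,j},\qquad E=A^\top A-\mathrm{Id},\qquad b=Ac+\epsilon,\quad\|\epsilon\|\le\varepsilon .$$

The columns of $A$ are $A_j$, and $P_T$ is the orthogonal projection onto the span of $\{A_j:j\in T\}$. Orthonormality implies $K\ge1$.

### 2.2. The Orthogonal Matching Pursuit Algorithm

**Algorithm 1.** Start with $T_0=\emptyset$. At step $i=1,\dots,s$:

1. Compute $r^i=(\mathrm{Id}-P_{T_{i-1}})b$ and $h^i=A^\top r^i$.
2. Choose an index $\pi(i)$ maximizing the *score* $w_j|h^i_j|$.
3. Set $T_i=T_{i-1}\cup\{\pi(i)\}$.

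Return the least squares solution $\tilde c$ supported on $T_s$.

The *plain rule* has $w_j=1$. The *normalized rule* has $w_j=1/\|A_j\|$, with $w_j=1$ for a zero column. These are the noiseless and noisy rules of [1], respectively.

OMP *succeeds* if $T_s=S$ for every way of breaking ties. For $n>s$, success forces $A_S$ to have rank $s$. Indeed, a dependent column has score zero, so its selection would tie with an index outside $S$.

### 2.3. Parameters of the Coefficient Vector

For the analysis, relabel so that $S=[s]$ and the magnitudes $a_t=|c_t|$ satisfy $a_1\ge\dots\ge a_s>0$. Write $c_{\ge t}=c_{\{t,\dots,s\}}$ and $R_t=\|c_{\ge t}\|$.

**Definition 1.** *Let $q$ be the least positive integer such that*

$$a_t-a_{t+q}\ge R_t/q\qquad\text{for all }1\le t\le s-q.\tag{2}$$

*Set*

$$\rho=\max_{t\le s}\frac{R_t^2}{a_t^2},\qquad\beta=\max_{t\le s}\frac{tR_t}{a_t},\qquad Q=q^2+\beta .$$

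Thus $q$ measures clustering of the magnitudes and $\rho$ is the largest effective size of a tail. We have $q\le s$ and $1\le\rho\le s\le\beta\le s^{3/2}$.

### 2.4. Probability Inequalities

Besides the classical scalar concentration inequalities, we use three results. The first is the matrix Chernoff inequality [13, Theorem 1.1], applied to the rows of $A_S$.

**Proposition 1.** *The probability that $\lambda_{\min}(A_S^\top A_S)\le\theta$ for $0<\theta<1$, or that $\lambda_{\max}(A_S^\top A_S)\ge\theta$ for $\theta>1$, is in each case at most*

$$s\exp\big(-m(\theta\ln\theta-\theta+1)/(K^2s)\big).$$

The second is [3, Theorem 1.1], applied to the $d$-sparse unit vectors supported in $S$.

**Proposition 2.** *Let $1\le d\le s$ and $\delta,\eta\in(0,1)$. If*

$$m\ge CK^2\delta^{-2}d\,\big[\ln(es)\ln^2(2K^2d/\delta)+\ln(2/\eta)\big],$$

*then, with probability at least $1-\eta$, $\|E_{II}\|\le\delta$ for all $I\subset S$ with $|I|\le d$.*

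The third collects standard facts about independent uniform signs; see [14, Theorem 4.6.1] and [15].

**Proposition 3.** *A $k\times N$ random sign matrix $\Xi$ with $k\ge N$ satisfies $\|k^{-1}\Xi^\top\Xi-\mathrm{Id}\|\le C\sqrt{N/k}$ with probability at least $1-2e^{-N}$. For $0\le y\le1$, the mean of $k$ random signs is at least $y$ with probability at least $C^{-1}e^{-Cky^2}$.*

## 3. The Recovery Guarantees and the Reconstruction Error

### 3.1. An Estimate for the Rows of the Gram Matrix

Let $\mathcal G$ be the event that all eigenvalues of $A_S^\top A_S$ lie in $[1/2,7/4]$. Proposition 1 gives

$$\mathbb P(\mathcal G^c)\le2s\exp\big(-m/(7K^2s)\big).\tag{3}$$

The next lemma combines an inequality of Delyon [16] with the Gaussian integration argument of [17].

**Lemma 1.** *Fix $j\in[n]$, $y>0$ and a $d$-dimensional subspace $F\subset\mathbb R^S$. Let $Y$ be the orthogonal projection of $E_{Sj}$ onto $F$. Then*

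$$\mathbb P\Big(\mathcal G\cap\Big\{\|Y\|^2\ge\frac{15K^2}{4m}(0.55d+y)\Big\}\Big)\le e^{-y}.$$

**Proof.** For real $u$ we have $e^{u-u^2/6}\le1+u+u^2/3$. Indeed, the logarithm of the right side divided by the left vanishes at zero and has derivative $u^3/(9+9u+3u^2)$.

For $v\in F$, put $f=\sum_lv_l\phi_l$ and $Z=\phi_jf$. Then $\mathbb EZ=v_j$ and $Z^2\le K^2f^2$, so

$$\mathbb E\,e^{Z-v_j-Z^2/6}\le e^{K^2\|v\|^2/3}.$$

Also $\sum_i(Z(x_i)-v_j)=m\langle Y,v\rangle$, and on $\mathcal G$ we have $\sum_iZ(x_i)^2\le\frac74K^2m\|v\|^2$. Using independence and then replacing $v$ by $v/m$, we obtain

$$\mathbb E\,1_{\mathcal G}e^{\langle Y,v\rangle}\le e^{\sigma^2\|v\|^2/2},\qquad\sigma^2=\frac{5K^2}{4m}.$$

Average over a centered Gaussian $v\in F$ with covariance $2(3\sigma^2)^{-1}\mathrm{Id}$. This gives $\mathbb E\,1_{\mathcal G}e^{\|Y\|^2/(3\sigma^2)}\le3^{d/2}\le e^{0.55d}$. Markov's inequality finishes the proof. $\square$

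### 3.2. A Guarantee for a Fixed Support without Noise

**Theorem 1.** *Fix $S$ with $|S|=s$ and $\eta\in(0,1)$. If*

$$m\ge K^2s\big(9s+15\ln(2n/\eta)\big),$$

*then, with probability at least $1-\eta$, OMP with the plain rule succeeds on the noiseless data of every polynomial with support $S$, and reconstructs it exactly.*

**Proof.** By (3), $\mathbb P(\mathcal G^c)\le\eta/2$. Apply Lemma 1 with $F=\mathbb R^S$ and $y=\ln(2n/\eta)$. With probability at least $1-\eta$, the event $\mathcal G$ holds and $\|E_{Sj}\|^2<1/(4s)$ for all $j$. Then

$$\|A_S^\dagger A_j\|_1\le2\sqrt s\,\|E_{Sj}\|<1\qquad(j\notin S).$$

This is Tropp's exact recovery condition [4]. For every nonzero $r$ in the range of $A_S$, it gives

$$|\langle A_j,r\rangle|=|\langle A_S^\dagger A_j,A_S^\top r\rangle|<\|A_S^\top r\|_\infty.$$

Hence each of the $s$ steps selects a new element of $S$. $\square$

**Remark 1.** For $K=1$, $s=10$, $n=50{,}000$ and $\eta=n^{-0.3}$, Theorem 1 requires 3114 samples, whereas (1) requires 6637. Replacing $\eta$ by $\eta/\binom ns$ covers all supports simultaneously with $m\ge CK^2s(s\ln(en/s)+\ln(1/\eta))$.

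### 3.3. The Coefficient-Dependent Guarantee and the Error with Noise

**Theorem 2.** *Fix $c$ and $\eta\in(0,1)$, and put $L=\ln(3Ks/\eta)$. Suppose that $a_s\ge2\varepsilon$ and*

$$m\ge CK^2\Big(\min\big\{s\rho+s\ln(3s/\eta),\ QL^5\big\}+\rho\ln(3n/\eta)\Big)\tag{4}$$

*for a sufficiently large absolute constant $C$. Then, with probability at least $1-\eta$, OMP succeeds under both rules and for every noise vector with $\|\epsilon\|\le\varepsilon$, and*

$$\|\tilde c-c\|\le\sqrt2\,\varepsilon.$$

*If $a_s\ge3\varepsilon$, the stopping rule $\|r\|\le\varepsilon$ stops after exactly $s$ steps on the same event.*

We first prove three deterministic lemmas. In all of them we assume

$$a_s\ge2\varepsilon,\qquad\mathcal G\text{ holds},\qquad\max_{i,j}|E_{ij}|\le10^{-3}.\tag{5}$$

For $T\subsetneq S$, put $U=S\setminus T$ and $\mu(T)=\max_{l\in U}a_l$. The residual belonging to $T$ is $r=Az+\epsilon'$, where $z$ is supported in $S$ and

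$$z_U=c_U,\qquad z_T=-(A_T^\top A_T)^{-1}E_{TU}c_U,\qquad\epsilon'=(\mathrm{Id}-P_T)\epsilon.$$

The correlations $h=A^\top r$ vanish on $T$, and

$$h_j=c_j+(Ez)_j+\langle A_j,\epsilon'\rangle\qquad(j\notin T).\tag{6}$$

**Lemma 2.** *If $\|Ez\|_\infty\le\mu(T)/100$, then the next selected index $j$ lies in $U$ and $a_j\ge\mu(T)/4$.*

**Proof.** Write $\mu=\mu(T)$ and take $l\in U$ with $a_l=\mu$. By (5) and (6), $h_l\ne0$, so $j\notin T$. Under either rule, $|h_j|\ge0.99|h_l|$. We may assume $j\ne l$. Then

$$|\langle A_j,\epsilon'\rangle|+|\langle A_l,\epsilon'\rangle|\le\max_\pm\|A_j\pm A_l\|\,\varepsilon\le0.71\mu.$$

Now (6) gives $|c_j|\ge(0.98-0.01-0.71)\mu>\mu/4$. $\square$

Let $\gamma\in(0,1)$ be a sufficiently small absolute constant, and put $\alpha=\gamma/(L\sqrt Q)$. Then

$$L\alpha q\le\gamma,\qquad\alpha\sqrt s\le\gamma,\qquad L\alpha^2\beta\le\gamma.\tag{7}$$

In the next two lemmas the constants $C$ do not depend on $\gamma$. We also assume there that, for all $I\subset S$, $j\in[n]$ and $t\in[s]$,

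$$\|E_{II}\|\le\alpha\sqrt{|I|},\tag{8}$$

$$\|E_{Ij}\|\le\alpha\sqrt{|I|}+\gamma/\sqrt\rho,\tag{9}$$

$$\|(Ec_{\ge t})_S\|_\infty\le\alpha R_t,\qquad\|Ec_{\ge t}\|_\infty\le\gamma a_t.\tag{10}$$

Put $D=800q$. Call a set $T\subsetneq S$ of size $t-1$ *admissible* if

$$a_l\ge\mu(T)/4\ \text{ for all }l\in T,\qquad|T\setminus[t-1]|\le D.$$

**Lemma 3.** *If $T$ is admissible and $|T|=t-1$, then $\mu(T)\ge a_t$, $\|r\|\le CR_t$ and $\|Ez\|_\infty\le a_t/100$. Moreover,*

$$\|(h-c)_I\|\le R_t/\sqrt q+a_t\qquad\text{for all }I\subset U\text{ with }|I|\le2D.\tag{11}$$

**Proof.** The set $U$ meets $[t]$, so $\mu(T)\ge a_t$.

Write $c_U=c_{\ge t}+y$. The vector $y$ equals $c$ on $[t-1]\setminus T$, equals $-c$ on $T\setminus[t-1]$, and vanishes elsewhere. These two sets have the same size, at most $D$. Each magnitude in the first is at most four times each magnitude in the second. Therefore

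$$\|y\|\le5\min\{R_t,\sqrt D\,a_t\}.$$

In particular, $\|r\|\le\|Ac_U\|+\varepsilon\le CR_t$. Using (10), and (8) on $T\cup[t-1]$, we get

$$\|z_T\|\le2\|(Ec_{\ge t}+Ey)_T\|\le C\alpha\sqrt t\,R_t.$$

Now $z=c_{\ge t}+y+z_T$, while $R_t\le\sqrt\rho\,a_t$ and $tR_t\le\beta a_t$. By (7), (9) and (10),

$$\|Ez\|_\infty\le\gamma a_t+\Big(\alpha\sqrt{2D}+\frac\gamma{\sqrt\rho}\Big)\|y\|+\Big(\alpha\sqrt t+\frac\gamma{\sqrt\rho}\Big)\|z_T\|\le C\gamma a_t.$$

Similarly, (7), (8) and (10) give

$$\|(Ez)_I\|\le\alpha\sqrt{2D}\,R_t+\alpha\sqrt{4D}\,\|y\|+\alpha\sqrt{2D+t}\,\|z_T\|\le C\gamma\big(R_t/\sqrt q+a_t\big).$$

Finally, $\|A_I^\top\epsilon'\|\le\sqrt{7/4}\,\varepsilon\le0.67a_t$. The claims follow from (6) for small $\gamma$. $\square$

The main point is that admissibility persists. An index selected far ahead of its rank must have a large error in its correlation at the moment of selection. We bound the sum of the squares of these errors by the dyadic argument of Rademacher and Menshov.

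**Lemma 4.** *If $1\le k<s$ and $T_0,\dots,T_{k-1}$ are admissible, then $T_k$ is admissible.*

**Proof.** Lemmas 2 and 3 give $T_k\subset S$ and the first admissibility condition. Also $|T_k\setminus[k]|\le D+1$. For $d\in\{256q,512q,1024q,\dots\}$, define

$$B_d=\{i\in[k]:\ d\le k+1-i<2d,\ \pi(i)>k\}.$$

It suffices to prove

$$|B_d|\le252^2q^2/d,\tag{12}$$

since then $|T_k\setminus[k]|\le256q+\sum_d|B_d|<753q$.

Fix $d$ with $B_d\ne\emptyset$, so that $d\le k$. Put $i_0=\min B_d$, $a=a_{k+1}$ and $R=R_{i_0}$.

*Step 1: comparison of scales.* Lemmas 2 and 3 give $a_{i_0}\le4a_{\pi(i_0)}\le4a$. Also $R^2\ge da^2$. For $i_0\le t\le k+1-d/2$, we have $R_t^2\ge da^2/2$ and $R^2-R_t^2\le32da^2$. Hence

$$R\le9R_t.\tag{13}$$

Taking $t=k+1-d/2\ge k/2$ gives

$$kR\le18tR_t\le72\beta a.\tag{14}$$

*Step 2: each step in $B_d$ requires a large error.* Let $i\in B_d$ and $M=d/(2q)\ge128$. Sum (2) over $t=k+1-\nu q$ with $M\le\nu\le2M-1$, and use (13). This yields

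$$a_{i+q}-a\ge MR/(9q).$$

At least $q$ elements of $[i+q-1]$ are unselected before step $i$. Applying (11) to $q$ of them, we find an index $l$ with

$$|h^i_l|\ge a_{i+q}-R_i/q-a_i/\sqrt q\ge a_{i+q}-5R/q.$$

By (8), the ratio of any two weights on $S$ is at least $1-\alpha\ge1-1/q$. Thus $|h^i_{\pi(i)}|\ge a_{i+q}-6R/q$. Since $a_{\pi(i)}\le a$,

$$|h^i_{\pi(i)}-c_{\pi(i)}|\ge\Big(\frac M9-6\Big)\frac Rq\ge\frac{dR}{36q^2}.\tag{15}$$

*Step 3: the errors are small in total.* Applying (11) before step $i_0$ gives

$$\Big(\sum_{i\in B_d}|h^{i_0}_{\pi(i)}-c_{\pi(i)}|^2\Big)^{1/2}\le\frac R{\sqrt q}+4a\le\frac{5\sqrt d\,R}q.\tag{16}$$

To control the later changes, let $i_0\le u<u'\le k$ with $u'-u\le d$. Put $T=T_{u-1}$, $J=T_{u'-1}\setminus T$ and $\Delta=r^u-r^{u'}$. Then $\Delta=Ay$ for a vector $y$ supported in $T\cup J$, with $\|y\|\le\sqrt2\|\Delta\|$. Since $A_T^\top\Delta=0$, (8) gives $\|y_T\|\le2\alpha\sqrt k\,\|y_J\|$. Consequently, for $I\subset T_k\setminus T_{u'-1}$ with $|I|\le d$,

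$$\|A_I^\top\Delta\|\le\|E_{IJ}y_J\|+\|E_{IT}y_T\|\le3(\alpha\sqrt d+\alpha^2k)\|\Delta\|.\tag{17}$$

For $i\in B_d$, the binary expansion of $i-i_0<d$ splits $[i_0,i)$ into intervals of the form $[i_0+\nu2^\ell,i_0+(\nu+1)2^\ell)$, at most one of each length. There are at most $2L$ possible lengths.

Distinct intervals of one length are disjoint. Their residual increments are therefore orthogonal, with squared norms summing to at most $\|r^{i_0}\|^2\le CR^2$. An interval $[u,u')$ is used only by steps $i\ge u'$, so (17) applies to the indices selected at those steps. Sum the squares within each length, and then use the triangle inequality over the lengths. With (7), (14) and $a\le\sqrt d\,R/q$, this gives

$$\Big(\sum_{i\in B_d}|h^i_{\pi(i)}-h^{i_0}_{\pi(i)}|^2\Big)^{1/2}\le CL(\alpha\sqrt d+\alpha^2k)R\le C\gamma\Big(\frac{\sqrt d\,R}q+a\Big)\le\frac{2\sqrt d\,R}q.\tag{18}$$

Combining (15), (16) and (18), we obtain $\sqrt{|B_d|}\,dR/(36q^2)\le7\sqrt d\,R/q$. This is (12). $\square$

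**Proof of Theorem 2.** The products $\phi_i\phi_j$ are bounded by $K^2$ and have second moments at most $K^2$. By Bernstein's inequality and (3), condition (5) fails with probability at most $\eta/4$ under either alternative in (4).

Suppose the minimum in (4) is its first term. By Lemma 1, after excluding a further event of probability $\eta/4$, we have $\|E_{Sj}\|\le1/(200\sqrt\rho)$ for all $j$. For every $T\subsetneq S$,

$$\|z\|\le\sqrt2\|Az\|\le\sqrt2\|Ac_U\|\le2\|c_U\|\le2\sqrt\rho\,\mu(T).$$

Thus Lemma 2 applies at every step. This use of $\rho$ parallels [11].

Suppose instead that the minimum is $QL^5$. We verify (8)–(10), with $\gamma$ now fixed.

- For (8), apply Proposition 2 for each $d\le s$, with $\delta=\alpha\sqrt d$ and failure probability $\eta/(8s)$. Here $d/\delta^2=QL^2/\gamma^2$, and each logarithm is at most $CL$.
- For (9), apply Lemma 1 with $F=\mathbb R^I$ and $y=|I|\ln(2s)+\ln(8n/\eta)$. The union bound uses $\sum_{I\ne\emptyset}(2s)^{-|I|}\le1$.
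- For (10), apply Lemma 1 to the line spanned by $c_{\ge t}$. Take $y=\ln(8s^2/\eta)$ for the first inequality and $y=\ln(8sn/\eta)$ for the second.

The additional failure probability is at most $\eta/2$. The empty set is admissible, so Lemma 4 shows that $T_{s-1}$ is admissible. Lemmas 2 and 3 then give $T_s=S$.

In both cases, $\tilde c-c=A_S^\dagger\epsilon$ has norm at most $\sqrt2\,\varepsilon$. After $s$ steps, the residual has norm at most $\varepsilon$. Earlier residuals have norm at least $a_s/\sqrt2-\varepsilon$, which exceeds $\varepsilon$ if $a_s\ge3\varepsilon$. $\square$

## 4. The Sharpness of the Recovery Guarantee

Fix either selection rule. For $c\in\mathbb R^n$, let $m_*(c,K)$ be the least $m_0$ with the following property: for every $m\ge m_0$ and every orthonormal system of $n$ functions bounded by $K$, OMP succeeds on the noiseless data with probability at least $1/2$.

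### 4.1. A Family of Bounded Orthonormal Systems

We construct systems in which a whole tail of the expansion acts as a single column. The first ingredient uses the classical device of a planar walk with perpendicular increments.

**Lemma 5.** *For every unit vector $u$ with positive entries, there is a finitely valued random vector $\psi$ with*

$$\|\psi\|_\infty\le2\sqrt2,\qquad\langle u,\psi\rangle=0,\qquad\mathbb E\psi\psi^\top=\mathrm{Id}-uu^\top.$$

**Proof.** Let $\zeta_1$ be a unit vector in $\mathbb R^2$. Choose $\zeta_l$ uniformly from the two unit vectors perpendicular to $\sum_{k<l}u_k\zeta_k$. Then $\|\sum_lu_l\zeta_l\|=1$ and $\mathbb E\langle\zeta_k,\zeta_l\rangle=\delta_{kl}$.

Independently choose one of the two coordinates uniformly, and let $\omega_l$ be $\sqrt2$ times that coordinate of $\zeta_l$. Then $\mathbb E\omega\omega^\top=\mathrm{Id}$, $\|\omega\|_\infty\le\sqrt2$ and $|\langle u,\omega\rangle|\le\sqrt2$. Take $\psi=\omega-\langle u,\omega\rangle u$. $\square$

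By changing signs of basis functions, we may assume $c_l=a_l$ on $S$. Choose disjoint sets $W,V\subset S$ with $V\ne\emptyset$, and put $R=\|c_V\|$ and $u=c_V/R$.

A sample consists of a uniform label in $\{1,2,3,4\}$, uniform signs $\xi_1,\dots,\xi_n$, and the vector $\psi$, all independent. Write $1_i$ for the indicator of label $i$, and put $\chi=\sqrt2(1_1+1_2)$. Define

$$\phi_l=\begin{cases}2\xi_l1_1,&l\in W,\\u_l\chi+2\psi_l1_3,&l\in V,\\2\xi_l1_4,&l\in S\setminus(W\cup V),\\\sqrt2(1_1-1_2),&l=s+1,\\\xi_l\chi,&l>s+1.\end{cases}\tag{19}$$

By Lemma 5, these functions are orthonormal and bounded by $6$, and $\sum_{l\in V}c_l\phi_l=R\chi$. The probability space is finite, so they can be realized as step functions on $[0,1]$.

The columns indexed by $S\setminus(W\cup V)$ live on rows where all other columns vanish. Selecting them does not change the other scores. To prove failure, we may therefore delete these columns and their steps, and take

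$$b=A_Wc_W+RX,\qquad X=m^{-1/2}(\chi(x_i))_i.$$

Put $v=A_W^\top X=A_W^\top A_{s+1}$. As long as the selected set $T$ lies in $W$, the residual is $A_Wz+RX$, where $z\in\mathbb R^W$ equals $c$ on $W\setminus T$. Then $h_T=0$ and

$$\begin{aligned}h_W&=z+E_{WW}z+Rv,\\h_l&=(c_l/R)\big(\langle v,z\rangle+R\|X\|^2\big)\quad(l\in V),\\h_{s+1}&=\langle v,z\rangle+R\langle A_{s+1},X\rangle.\end{aligned}\tag{20}$$

**Lemma 6.** *With probability at least $0.95$,*

$$\max_{l\le s+1}\big|\|A_l\|^2-1\big|\le C\sqrt{\frac{\ln(2s)}m},\qquad\big|\|X\|^2-1\big|+|\langle A_{s+1},X\rangle|\le\frac C{\sqrt m}.\tag{21}$$

*If $N=|W|$ and $m/N$ exceed a sufficiently large absolute constant, then with probability at least $0.95$, for $\delta=C\sqrt{N/m}$,*

$$\begin{gathered}\|E_{WW}\|\le\delta,\qquad\sqrt{N/m}\le\|v\|\le\delta,\qquad\|v\|_\infty\le C\sqrt{\ln(n)/m},\\|\langle v,c_W\rangle|\le C\|c_W\|/\sqrt m,\qquad\#\{l:v_l\ge2/\sqrt m\}\ge N/20.\end{gathered}\tag{22}$$

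**Proof.** Hoeffding's inequality gives (21). It also shows that the number $m_1$ of samples with label 1 is $m/4+O(\sqrt m)$ with probability at least $0.99$. Condition on such labels.

The nonzero rows of $A_W$ form $2/\sqrt m$ times a random sign matrix, so Proposition 3 bounds $E_{WW}$. The variables $\sqrt m\,v_l$ are independent scaled sums of $m_1$ signs. Their fourth moments are bounded, and their variance $8m_1/m$ tends to $2$. Chebyshev's inequality gives the bounds for $\|v\|$ and $\langle v,c_W\rangle$, and Hoeffding's inequality bounds $\|v\|_\infty$.

Finally, the central limit theorem shows that $\mathbb P(\sqrt m\,v_l\ge2)>0.07$ for large $m$. Chebyshev's inequality then gives the count. $\square$

### 4.2. The Lower Bound for Every Coefficient Vector

**Theorem 3.** *Let $K\ge6$, $s\ge2$ and $n\ge2s$. For either selection rule and every $c\in\mathbb R^n$ with exactly $s$ nonzero entries,*

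$$C^{-1}K^2\big(Q+\rho\ln n\big)\le m_*(c,K)\le CK^2\big(\min\{s^2,Q\ln^5(Ks)\}+\rho\ln n\big).$$

**Proof.** The upper bound is Theorem 2 with $\eta=1/2$.

For the lower bound, we first account for $K$. Multiplying a system by $\theta^{-1/2}$ times one independent Bernoulli variable of mean $\theta$ preserves orthonormality. Up to scaling, which does not affect OMP, this retains each sample with probability $\theta$.

Apply this to a system of independent signs with $\theta=K^{-2}$. Success requires at least $s$ nonzero rows, so Markov's inequality gives

$$m_*\ge K^2s/2.\tag{23}$$

Next suppose that a system (19) fails with probability at least $0.9$ for every $m\in[M,4M]$, where $M\ge100$. Take $\theta=36/K^2$ and draw $\lceil2M/\theta\rceil$ samples. By Chebyshev's inequality, the retained number lies in $[M,4M]$ with probability at least $0.97$. Hence

$$m_*\ge K^2M/18.\tag{24}$$

We find such an $M$ in three cases. Let $\tau>0$ be small and $H=\tau^{-8}$. Below, $o(\cdot)$ refers to $\tau\to0$, uniformly in all other parameters. In each case we take $m\in[M,4M]$ and assume (21). In Cases 2 and 3, both $N$ and $m/N$ tend to infinity, and we also assume (22).

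**Case 1: $\rho\ln n\ge Hs$.** Choose $t$ attaining $\rho$, and take

$$W=\emptyset,\qquad V=\{t,\dots,s\},\qquad M=\tau\rho\ln n.$$

Then $\ln n\ge H$ and all weights are $1+o(1)$. For $j>s+1$, let $\bar\xi_j$ be the mean of $\xi_j$ over the samples with label 1 or 2. The initial score of $j$ is $wR\|X\|^2|\bar\xi_j|$, where $w$ is the common weight of these columns.

Every score in $V$ is at most $wR\|X\|^2y$, where $y=\min\{1,2/\sqrt\rho\}$. This follows from $c_l\le R/\sqrt\rho$ and, for the normalized rule, the Cauchy–Schwarz inequality.

Given the labels, the events $\bar\xi_j\ge y$ are independent. By Proposition 3, each has probability at least $C^{-1}n^{-C\tau}\ge n^{-1/2}$. There are at least $n/2-1$ of them. Thus one occurs with conditional probability $1-o(1)$, and then OMP fails.

**Case 2: $q^2\ge Hs$.** Here OMP's preference among nearly equal coefficients creates a large correlation with $A_{s+1}$.

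By minimality of $q$, there is $t\le s-q+1$ with $a_t-a_{t+q-1}<2R_t/q$. Scale so that $a_t=1$. Since $R_t\le\sqrt s\le\tau^4q$, we have $a_{t+q-1}\ge1/2$, and so $R_t^2\ge q/4$. Take

$$N=\lfloor\tau q\rfloor,\qquad W=\{t,\dots,t+N-1\},\qquad V=\{t+N,\dots,s\},\qquad M=\tau^2N^2.$$

Then $R^2\ge R_t^2-N\ge R_t^2/2\ge q/8$ and $\tau^2q/2\le\sqrt m\le2\tau^2q$. In particular, both $N$ and $\ln(2s)$ are $o(R^2)$. With $\sigma=R/\sqrt m$, it follows that

$$\sigma=o(1),\qquad\delta=o(\sigma),\qquad c_l=1+o(\sigma)\ \ (l\in W),\qquad w_l=1+o(\sigma)\ \ (l\le s+1).$$

For $T\subset W$, the equation $h_T=0$ gives $\|z_T\|\le\delta\|z\|+C\sigma\sqrt N$. Therefore

$$\|z\|\le2\sqrt N,\qquad\|z_T\|\le C\sigma\sqrt N,\qquad\|E_{WW}z\|=o(\sigma\sqrt N).\tag{25}$$

Also $|\langle v,z\rangle|/R\le2\delta\sqrt N/R=o(\sigma)$. By (20), all scores in $V$ are at most $1+o(\sigma)$.

Suppose OMP succeeds. Let $T$ be the selected set at the first moment when all scores in $W$ are at most $1+\sigma$. No element of $V$ can have been selected earlier, so $T\subset W$.

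If $l\in W\setminus T$ and $v_l\ge2/\sqrt m$, then (20) forces $|(E_{WW}z)_l|\ge\sigma/2$. By (25), there are only $o(N)$ such indices. Thus (22) gives $|T|\ge(1/20-o(1))N$.

Each selection $l$ so far lowered the squared residual norm by at least $h_l^2/\|A_l\|^2\ge1+2\sigma-o(\sigma)$, with $h_l$ taken at that step. On the other hand, $A_T^\top b$ differs from $\mathbf 1+Rv_T$ by a vector of norm $o(\sigma\sqrt N)$, and $R\|v\|\le C\sigma\sqrt N$. Hence

$$|T|\big(1+2\sigma-o(\sigma)\big)\le\|P_Tb\|^2\le\frac{\|A_T^\top b\|^2}{1-\delta}=|T|+2R\sum_{l\in T}v_l+o(\sigma N).$$

It follows that $\sum_{l\in T}v_l\ge(1/20-o(1))N/\sqrt m$. Using (22) and (25),

$$\langle v,z\rangle=\langle v,c_W\rangle-\langle v_T,c_T\rangle+\langle v_T,z_T\rangle\le-\Big(\frac1{20}-o(1)\Big)\frac N{\sqrt m}.$$

Now $N/\sqrt m\ge1/(2\tau)$, whereas $R|\langle A_{s+1},X\rangle|=o(1)$. By (20), the score of $s+1$ exceeds $2$, and so exceeds every score in $W\cup V$. Since $V$ is still unselected, this contradicts success.

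**Case 3: $\beta\ge H(s+q^2+\rho\ln n)$.** Here the error comes from the least squares fit of the large coefficients.

Choose $t$ attaining $\beta$, scale so that $a_t=1$, and take

$$N=\lfloor t/2\rfloor,\qquad W=[N],\qquad V=\{t,\dots,s\},\qquad M=NR/100.$$

Since $\beta=tR$ and $R^2\le\rho$, the hypothesis gives $R\ge H$, $t\ge HR\ln n$ and $t^2\ge Hq^2$. Summing (2) backwards from $t$ over $\lfloor t/(2q)\rfloor$ intervals shows that

$$a_l\ge\frac{tR}{4q^2}\ge4\qquad(l\in W).$$

By (21) and (22), the quantities $\delta$, $R\|v\|_\infty$ and $R/\sqrt m$ are $o(1)$, and $w_l=1+o(1)$ for $l\le s+1$. Moreover,

$$R\|v\|^2\ge RN/m\ge25.$$

Suppose OMP succeeds, and consider the step at which it first selects from $V$. Let $\lambda=\max_{l\in V}|h_l|$. All correlations on $W\cup\{s+1\}$ have modulus at most $(1+o(1))\lambda$. By (20),

$$|\langle v,z\rangle|\le(1+o(1))\lambda+o(1),\qquad\lambda\le|\langle v,z\rangle|/R+1+o(1).$$

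Thus $\lambda\le1+o(1)$, so $|\langle v,z\rangle|\le2$ and $\|h_W\|_\infty\le2$.

For $l\in W\setminus T$ we have $z_l\ge4$ and $R|v_l|\le1$. Hence (20) gives $|(E_{WW}z)_l|\ge1\ge|h_l|/2$. Since $h_T=0$, we obtain $\|h_W\|\le2\delta\|z\|$, and therefore $\|z+Rv\|\le3\delta\|z\|$. For $\delta\le1/9$, this implies $\|z+Rv\|\le R\|v\|/2$. Consequently

$$\langle v,z\rangle\le-R\|v\|^2/2<-12,$$

which is a contradiction.

**Combination of the cases.** Fix a sufficiently small absolute $\tau$. In the three cases, $M$ is at least an absolute multiple of $\rho\ln n$, $q^2$ and $\beta$, respectively.

Use (24) when the hypothesis of Case 1 holds, and (23) otherwise. This gives $m_*\ge K^2\rho\ln(n)/C$. In the same way, Case 2 gives $m_*\ge K^2q^2/C$. These two bounds and (23) imply $m_*\ge K^2\beta/C$ unless Case 3 applies, and then (24) gives it. $\square$

### 4.3. Examples of Coefficient Vectors

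We write $\asymp$ for equality up to constant factors.

**Corollary 1.** *The parameters in Theorems 2 and 3 have the following orders. Constants in the second row depend on $\nu$.*

| Magnitudes $a_t$ | $Q$ | $\rho$ |
|---|---|---|
| all equal | $s^2$ | $s$ |
| $t^{-\nu}$, with fixed $\nu>0$ | $s^{3/2}$ | $s$ |
| $e^{-t/\ell}$, with $1\le\ell\le s$ | $s\sqrt\ell$ | $\ell$ |
| $e^{-t/\ell}$, with $s\le\ell\le s^{3/2}$ | $\ell\sqrt s$ | $s$ |

*In particular, for $K\ge6$ and $n\ge2s$, the maximum of $m_*(c,K)$ over vectors with $s$ nonzero entries has order $K^2(s^2+s\ln n)$.*

**Proof.** Equal magnitudes give $q=\rho=s$.

For a power law, $t=\lceil s/2\rceil$ gives the lower bounds for $\rho$ and $\beta$. For $t+k\le s$, we have $a_t-a_{t+k}\ge\min\{1,\nu\}a_tk/s$ and $R_t\le\sqrt s\,a_t$. Hence $q^2=O(s^{3/2})$.

For exponential decay, summing the geometric series gives $\rho\asymp\min\{s,\ell\}$ and $\beta\asymp s\sqrt\rho$. For $q<s$, condition (2) reads $q(1-e^{-q/\ell})\ge\sqrt\rho$. Thus $q^2\asymp\ell\sqrt\rho$ in the stated ranges. $\square$

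The exponent $3/2$ is also an upper bound for many random models, including independent Gaussian or uniform coefficients with a fixed law.

**Corollary 2.** *Suppose the variables $\ln|c_l|$, $l\in S$, are independent and have densities bounded by $B\ge1$. Then, whatever the signs, $Q\le CBs^{3/2}$ with probability at least $1-s\,2^{-4s^{3/4}}$.*

**Proof.** Put $k=\lceil4\sqrt B\,s^{3/4}\rceil$. If $q>k$, then $a_{t+k}>(1-\sqrt s/k)a_t$ for some $t$. Thus one of the logarithms has at least $k$ others within distance $2\sqrt s/k$ below it.

Conditional on any specified coefficient, this count is a sum of independent indicators with mean at most $2Bs^{3/2}/k\le k/8$. It reaches $k$ with probability at most $(e/8)^k\le2^{-k}$. Take a union bound and use $\beta\le s^{3/2}$. $\square$

## 5. Conclusions

For $K\ge6$ and $n\ge2s$, the number of samples that guarantees $s$-step recovery of a given coefficient vector with probability $1/2$, in all orthonormal systems bounded by $K$, has order $K^2(Q+\rho\ln n)$, up to a factor $\ln^5(Ks)$ in the first term. The three contributions have different causes. The term $\rho\ln n$ comes from chance correlations with inactive functions, $q^2$ from selection among clustered coefficients, and $\beta$ from the least squares step. For equal magnitudes the bounds match up to constants.

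We have not determined the best logarithmic factor for general magnitudes. The upper bounds apply to the real trigonometric, Chebyshev and preconditioned Legendre systems. The lower bound uses specially constructed systems, so these classical ones may need fewer samples.
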